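\documentclass[11pt]{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tn}{{\tilde n}}
\newcommand{\hX}{\widehat X}
\newcommand{\hY}{\widehat Y}
\newcommand{\hZ}{\widehat Z}
\newcommand{\hf}{\widehat f}
\newcommand{\Var}{\operatorname{Var}}

\title{\bf An Elementary Convergence Proof for the\\ Deep Signature FBSDE Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of the main convergence theorem of Feng, Luo and
Zhang for the deep signature/log-signature algorithm for Markovian
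forward-backward stochastic differential equations (FBSDEs). The rate comes
from one telescoping inequality for the gradients of a discrete backward
recursion, combined with the Gaussian Poincar\'e inequality. The proof uses no
path regularity theorem, no PDE and no signature expansion. It holds in every
dimension, for every time horizon and for every truncation order $m\ge1$, and it
needs only one bounded derivative of the coefficients.
\end{abstract}

\section{Introduction}

\paragraph{Motivation.}
The deep signature algorithm of Feng, Luo and Zhang \cite{FLZ} is a two-grid
version of the deep BSDE method \cite{EHJ}. The state $X$ is simulated with a
fine step $h$. The value $Y$ is advanced with a coarse step $kh$, and its
integrand $Z$ is supplied by a recurrent neural network (RNN) that reads one
truncated signature per coarse step. The main theorem
\cite[Theorem 2.5]{FLZ} says that, if $kh<\delta$ and $\varepsilon>0$, some RNN
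gives a mean square error in $Y$ of at most $C[1+|x|^2+\varepsilon]\delta$.

The argument in \cite{FLZ} has three main ingredients. The first is J.~Zhang's
$L^2$-regularity theorem for $Z$ \cite{Z04,Z17}. It supplies the rate, and its
own proof requires differentiating the BSDE in the initial state, inverting the
linearized flow, and establishing the formula $Z=\nabla Y(\nabla X)^{-1}\sigma$.
The second is the nonlinear Feynman--Kac formula, with a PDE solution assumed to
lie in $C_b^\infty$. The third is a high order Stratonovich--Taylor expansion of
$Z$, which the network imitates as in \cite{LLYN}.

\paragraph{Our work.}
We remove all three ingredients. We never study the regularity of the true
process $Z$, and instead construct the network's target on the simulated chain.
Going backward in time, we regress the next value on the coarse Brownian
increment. The Poincar\'e inequality bounds the regression residual by the
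conditional variance of a gradient, and these variances telescope. The
regression coefficient is a function of the date and the simulated state, which
an RNN recovers by counting its inputs and adding up their first levels. So some
RNN has a small training loss, and the basic stability estimate for BSDEs turns
a small loss into a small error. Beyond basic analysis and stochastic calculus,
we quote only the three textbook facts in Lemma~\ref{lem:standard}. The
approximation property of the networks is proved here as well.

\paragraph{Related works.}
The division into ``the loss can be made small'' and ``the loss controls the
error'' is that of Han and Long \cite{HL}, who quote path regularity and the
convergence of the backward Euler scheme from Bender and Zhang \cite{BZ}. Sun and
Bao \cite[Theorem 3.4]{SB} treat a signature scheme with a separate network at
each date. They quote the regularity theorem, and assume a classical PDE
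solution and a Lipschitz representation of $Z$. Bayraktar, Feng and Zhang
\cite{BFZ} avoid the Taylor expansion of $Z$ for a backward signature scheme,
but their rate also comes from the regularity theorem.

The work closest to our Lemma~\ref{lem:residual} is by X.~Zhang
\cite[Lemma 1 and Appendix C]{XZ}. He bounds the same kind of residuals for the
Euler scheme of a fully coupled FBSDE, also by working with Lipschitz and $C^1$
discrete value functions; uniform Lipschitz bounds for such functions already
appear in \cite{BZ}. We claim no priority for this strategy, or for steps that
our proof may share with that appendix. The result of \cite{XZ} concerns a
single grid and is stated under a contraction condition, which restricts $T$
even for decoupled equations. Here we need two grids, an arbitrary $T$ and the
factor $1+|x|^2$. Inequality \eqref{eq:energy} is a discrete form of Bernstein's
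classical gradient estimate. Lemma~\ref{lem:rnn} combines the density argument
of Cybenko and Hornik \cite{Cy,Ho} with the usual simulation of a state equation
by an RNN, as in \cite{SZ,BB}.

\section{Algorithms}

\subsection{Signature and signature transformation}

The signature of order $m\ge1$ of a continuous piecewise linear path $\gamma$ on
$[s,t]$ is the list of iterated integrals
\[
\Big(\int_{s<t_1<\dots<t_j<t}d\gamma_{t_1}\otimes\dots\otimes d\gamma_{t_j}\Big)_{0\le j\le m},
\]
and the log-signature is its logarithm in the truncated tensor algebra. We use
only one property: in both objects, level one is the increment
$\gamma_t-\gamma_s$.

\begin{defn}
Fix a sigmoid $\alpha$, that is, a bounded, continuous, nondecreasing and
nonconstant function on $\R$, acting coordinatewise on vectors. An RNN with
parameters $\theta=(A,B,c,D)$ maps inputs $S_0,S_1,\dots$ to outputs by
\begin{equation}\label{eq:rnn}
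H_0=0,\qquad H_i=\alpha(AH_{i-1}+BS_{i-1}+c),\qquad
\mathcal R^\theta(S_0,\dots,S_{i-1})=DH_i .
\end{equation}
\end{defn}

The parameters do not depend on $i$. Remark~\ref{rem:lstm} covers LSTM networks,
which are the ones implemented in \cite{FLZ}.

\subsection{Main algorithm}

Let $W$ be a $d$-dimensional Brownian motion with augmented filtration
$(\mathcal F_t)$. Let $(X,Y,Z)$, with values in
$\R^{d_1}\times\R^{d_2}\times\R^{d_2\times d}$, solve
\[
\begin{cases}
X_t=x+\int_0^tb(s,X_s)\,ds+\int_0^t\sigma(s,X_s)\,dW_s,\\[2pt]
Y_t=g(X_T)+\int_t^Tf(s,X_s,Y_s,Z_s)\,ds-\int_t^TZ_s\,dW_s .
\end{cases}
\]
Put $h=T/n$ and $t_j=jh$, and let $X^n$ be the Euler scheme
\[
X^n_0=x,\qquad
X^n_{t_{j+1}}=X^n_{t_j}+b(t_j,X^n_{t_j})h+\sigma(t_j,X^n_{t_j})(W_{t_{j+1}}-W_{t_j}).
\]
For a divisor $k$ of $n$, put
\[
\tn=n/k,\qquad \tau=kh,\qquad u_i=i\tau,\qquad \hX_i=X^n_{u_i},\qquad
\Delta W_i=W_{u_{i+1}}-W_{u_i},
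\]
with the convention $u_{\tn+1}=T$. Let $S_i$ be the signature or log-signature
of order $m$, over $[u_i,u_{i+1}]$, of the linear interpolation of $X^n$, with
or without time augmentation. In every case there is a coordinate projection
$P$ such that
\begin{equation}\label{eq:levelone}
PS_i=\hX_{i+1}-\hX_i .
\end{equation}
The algorithm has trainable deterministic initial values $\hY_0,\hZ_0$. It sets
$\hZ_i=\mathcal R^\theta(S_0,\dots,S_{i-1})$ for $i\ge1$, and
\begin{equation}\label{eq:scheme}
\hY_{i+1}=\hY_i-\tau\hf_i+\hZ_i\Delta W_i,\qquad
\hf_i:=f(u_i,\hX_i,\hY_i,\hZ_i).
\end{equation}
Its loss is $\E|\hY_\tn-g(\hX_\tn)|^2$. In the notation of \cite{FLZ},
$\hY_i=Y^{\tn,\mathsf{Sig}}_{u_i}$ and $\hZ_i=Z^{\theta,\mathsf{Sig}}_{u_i}$, or
their log-signature versions.

We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor,
$\|U\|_p=(\E|U|^p)^{1/p}$, and $\Var U=\E|U-\E U|^2$.

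\begin{assumption}\label{ass}
The functions $b,\sigma,f,g$ are deterministic and satisfy the following.
\begin{itemize}
\item They are $C^1$ in $(x,y,z)$ with first derivatives bounded by $L$, and
$\frac12$-H\"older in $t$ with constant $L$.
\item $b(\cdot,0)$, $\sigma(\cdot,0)$, $f(\cdot,0,0,0)$ and $g(0)$ are bounded
by $L$.
\end{itemize}
\end{assumption}

Assumption 1 of \cite{FLZ} implies this one, after enlarging $L$. The matrix
$\sigma$ may be degenerate and unbounded. From now on $C$ denotes a constant that
depends only on $T$ and $L$ and may change from line to line, and
\[
\kappa:=1+|x|^2 .
\]
The first lemma gives functions of the simulated state that satisfy the terminal
condition and almost satisfy \eqref{eq:scheme}.

\begin{lem}\label{lem:residual}
Let Assumption~\ref{ass} hold and let $L\tau\le\frac12$. There are continuous
functions $v_0,\dots,v_\tn$ and $z_0,\dots,z_{\tn-1}$ on $\R^{d_1}$, with
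$v_\tn=g$ and $|z_i(a)|\le C(1+|a|)$, such that
\begin{equation}\label{eq:almost}
v_{i+1}(\hX_{i+1})=v_i(\hX_i)-\tau f\big(u_i,\hX_i,v_i(\hX_i),z_i(\hX_i)\big)
+z_i(\hX_i)\Delta W_i+R_i,
\end{equation}
where $\E[R_i\mid\mathcal F_{u_i}]=0$ and $\sum_{i<\tn}\E|R_i|^2\le C\kappa\tau$.
\end{lem}

The second lemma says that one RNN can approximate all the $z_i(\hX_i)$.

\begin{lem}\label{lem:rnn}
Let $z_1,\dots,z_{\tn-1}$ be Borel functions with $z_i(\hX_i)\in L^2$. For every
$\eta>0$ there is an RNN such that
$\sum_{1\le i<\tn}\E|\hZ_i-z_i(\hX_i)|^2<\eta$.
\end{lem}

Together they give the main theorem.

\begin{thm}\label{thm:main}
Let Assumption~\ref{ass} hold. For all $T>0$, $m\ge1$, $n\ge1$ and $k$ dividing
$n$, there is an RNN $\mathcal R^\theta$ such that the scheme \eqref{eq:scheme},
started from $\hY_0=Y_0$ and $\hZ_0=0$, satisfies
\begin{equation}\label{eq:main}
\max_{0\le i\le\tn}\E\Big[\sup_{u_i\le t\le u_{i+1}}|Y_t-\hY_i|^2\Big]
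+\sum_{i=0}^{\tn-1}\E\int_{u_i}^{u_{i+1}}|Z_t-\hZ_i|^2\,dt
\le C[1+|x|^2]\,kh .
\end{equation}
\end{thm}

If $kh<\delta$, the first term is therefore at most
$C[1+|x|^2+\varepsilon]\delta$ for every $\varepsilon>0$. This is
\cite[Theorem 2.5]{FLZ}. The bound on the second term gives
\cite[Lemma 2.4]{FLZ}.

\section{Convergence analysis}

We first record what is quoted: the strong error of the forward Euler scheme
\cite[Theorem 5.3.1]{Z17}, the a priori estimates for Lipschitz BSDEs
\cite[Section 4.2]{Z17}, and the Gaussian Poincar\'e inequality
\cite[Theorem 3.20]{BLM}. The estimates in (ii) come from It\^o's formula for
$|Y|^2$ and $|Y-\bar Y|^2$, and involve no regularity of $Z$.

\begin{lem}\label{lem:standard}
Let Assumption~\ref{ass} hold.
\begin{enumerate}
\item[(i)] $\E\max_i|\hX_i|^2\le C\kappa$, and
$\E|X_t-\hX_i|^2\le C\kappa\tau$ for $t\in[u_i,u_{i+1}]$ and $0\le i\le\tn$.
\item[(ii)] $\E\sup_t|Y_t|^2+\E\int_0^T|Z_t|^2dt\le C\kappa$. Moreover, let
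$d\bar Y_t=-F_t\,dt+\bar Z_t\,dW_t$, where $\bar Y_0$ is deterministic and
$F,\bar Z$ are progressively measurable and square integrable. Then
\begin{multline*}
\E\sup_{t\le T}|Y_t-\bar Y_t|^2+\E\int_0^T|Z_t-\bar Z_t|^2dt\\
\le C\,\E\Big[|g(X_T)-\bar Y_T|^2+\int_0^T|f(t,X_t,\bar Y_t,\bar Z_t)-F_t|^2dt\Big].
\end{multline*}
\item[(iii)] If $\Xi$ is a Gaussian vector with law $N(0,hI)$ and $\phi$ is a
$C^1$ map with $\phi(\Xi)\in L^2$, then
$\Var\phi(\Xi)\le h\,\E|\nabla\phi(\Xi)|^2$.
\end{enumerate}
\end{lem}

\subsection{The residual estimate}

\begin{proof}[Proof of Lemma~\ref{lem:residual}]
\emph{Step 1: one segment of the Euler scheme.}
Fix $i<\tn$ and $a\in\R^{d_1}$. Let $\xi_1,\dots,\xi_k$ be the fine Brownian
increments in $[u_i,u_{i+1}]$, and let $\xi=\sum_j\xi_j=\Delta W_i$. Let
$\Phi_0=a,\Phi_1,\dots,\Phi_k=:\Phi$ be the Euler iterates on this segment, and
put $\sigma_j=\sigma(u_i+jh,\Phi_j)$. The Jacobians
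$J_{j,l}=\partial\Phi_l/\partial\Phi_j$, $j\le l$, satisfy
\[
J_{j,j}=I,\qquad
J_{j,l+1}=J_{j,l}+\Big(h\nabla b+\sum_{r=1}^d\xi_{l+1}^r\nabla\sigma^r\Big)(u_i+lh,\Phi_l)\,J_{j,l},
\]
where $\sigma^r$ is the $r$th column of $\sigma$. We have
$\partial_a\Phi=J_{0,k}=:J$ and $\partial_{\xi_j}\Phi=J_{j,k}\sigma_{j-1}$.

Each of the sequences $U_l=J_{j,l}-I$ and $U_l=(\Phi_l-a)/(1+|a|)$ starts at
zero, and has adapted drift and diffusion coefficients of norm at most
$L(1+|U_l|)$. The Burkholder--Davis--Gundy inequality gives
$\E|U_l|^4\le C\tau h\sum_{p<l}(1+\E|U_p|^4)$. Hence $\|U_l\|_4\le C\sqrt\tau$ by
Gr\"onwall's lemma, and $|\E U_l|\le C\tau$ because only the drift contributes
to the mean. Thus
\begin{gather}
\|J-I\|_2\le C\sqrt\tau,\qquad |\E J-I|\le C\tau,\label{eq:J}\\
\|\Phi-a\|_2+\|\partial_{\xi_j}\Phi-\sigma_0\|_2\le C(1+|a|)\sqrt\tau.\label{eq:Phi}
\end{gather}
For the last term, write
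$\partial_{\xi_j}\Phi-\sigma_0=(J_{j,k}-I)\sigma_{j-1}+(\sigma_{j-1}-\sigma_0)$
and use H\"older's inequality.

\medskip
\emph{Step 2: the backward recursion and its gradient.}
Set $v_\tn=g$ and define, backward in $i$,
\begin{equation}\label{eq:def}
z_i(a)=\tau^{-1}\E[v_{i+1}(\Phi)\xi^{\mathsf T}],\qquad
v_i(a)=\E v_{i+1}(\Phi)+\tau f(u_i,a,v_i(a),z_i(a)).
\end{equation}
Suppose that $v_{i+1}$ is $C^1$ and that
$\Lambda=\Lambda_{i+1}:=(1+\sup|\nabla v_{i+1}|^2)^{1/2}$ is finite, as is true
for $g$. Uniformly in $a$, $|J|$ is bounded by a polynomial in the $|\xi_j|$. So
both expectations in \eqref{eq:def} are $C^1$ in $a$, and can be differentiated
under $\E$. Since $L\tau\le\frac12$, the equation for $v_i(a)$ has a unique
solution, which is $C^1$ by the implicit function theorem. Put
\[
G=\nabla v_{i+1}(\Phi),\qquad V=V_i(a)=\Var G=\E|G|^2-|\E G|^2 .
\]
The gradient of $\E v_{i+1}(\Phi)$ is $\E[GJ]$, and that of the $r$th column of
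$\tau z_i$ is $\E[(GJ-\E G)\xi^r]$. By \eqref{eq:J}, and by Bessel's inequality
for the orthonormal variables $\xi^r/\sqrt\tau$,
\begin{align*}
|\E[GJ]-\E G|&=\big|\E[(G-\E G)(J-I)]+(\E G)(\E J-I)\big|
 \le C(\sqrt{\tau V}+\tau\Lambda),\\
\tau|\nabla z_i(a)|&\le\sqrt\tau\,\|(G-\E G)+G(J-I)\|_2
 \le C(\sqrt{\tau V}+\tau\Lambda).
\end{align*}
The gradient of the term $\tau f$ in \eqref{eq:def} has norm at most
$L\tau(1+|\nabla v_i|+|\nabla z_i|)$. Moving $L\tau|\nabla v_i|$ to the left and
using $|\E G|\le\Lambda$, we obtain
\[
|\nabla v_i(a)|\le|\E G|+C(\sqrt{\tau V}+\tau\Lambda).
\]
Since also $V\le\Lambda^2$, squaring gives
\[
|\nabla v_i(a)|^2\le|\E G|^2+C\Lambda\sqrt{\tau V}+C\tau\Lambda^2
\le|\E G|^2+\tfrac12V+C\tau\Lambda^2 .
\]
Substituting $|\E G|^2=\E|G|^2-V$, we reach the key inequality
\begin{equation}\label{eq:energy}
|\nabla v_i(a)|^2+\tfrac12V_i(a)\le\E|\nabla v_{i+1}(\Phi)|^2+C\tau\Lambda_{i+1}^2 .
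\end{equation}
In particular $\Lambda_i^2\le(1+C\tau)\Lambda_{i+1}^2$. So the induction
continues, and $\Lambda_i\le C$ for all $i$. Bessel's inequality and
\eqref{eq:Phi} then give
$|z_i(a)|\le\tau^{-1/2}\|v_{i+1}(\Phi)-v_{i+1}(a)\|_2\le C(1+|a|)$.

\medskip
\emph{Step 3: the variance $V_i$ bounds the residual.}
By \eqref{eq:def}, $\E v_{i+1}(\Phi)+z_i(a)\xi$ is the best $L^2$ approximation
of $v_{i+1}(\Phi)$ by an affine function of $\xi$. Let
\[
\rho_i(a)=v_{i+1}(\Phi)-\E v_{i+1}(\Phi)-z_i(a)\xi
\]
be its residual. We compare with the slope $(\E G)\sigma_0$, and apply the
Poincar\'e inequality in $(\xi_1,\dots,\xi_k)$ and then \eqref{eq:Phi}:
\begin{align}
\E|\rho_i(a)|^2&\le\Var\big(v_{i+1}(\Phi)-(\E G)\sigma_0\xi\big)\notag\\
&\le h\sum_{j=1}^k\E\big|G(\partial_{\xi_j}\Phi-\sigma_0)+(G-\E G)\sigma_0\big|^2
\le C\tau(1+|a|^2)\big(\tau+V_i(a)\big).\label{eq:rho}
\end{align}

\emph{Step 4: the variances telescope.}
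The $\xi_j$ are independent of $\mathcal F_{u_i}$, and $\Phi=\hX_{i+1}$ when
$a=\hX_i$. Hence $R_i:=\rho_i(\hX_i)$ satisfies \eqref{eq:almost} and has
conditional mean zero. Put
\[
q_i=|\nabla v_i(\hX_i)|^2\le C,\qquad w_i=1+\max_{l\le i}|\hX_l|^2 .
\]
Take $a=\hX_i$ in \eqref{eq:energy} and multiply by the
$\mathcal F_{u_i}$-measurable weight $w_i$. Since $w_i\le w_{i+1}$ and
$\E w_\tn\le C\kappa$,
\[
\tfrac12\E[w_iV_i(\hX_i)]\le\E[w_{i+1}q_{i+1}]-\E[w_iq_i]+C\kappa\tau .
\]
Summing over $i$ gives $\sum_i\E[w_iV_i(\hX_i)]\le C\kappa$. By \eqref{eq:rho},
\[
\sum_i\E|R_i|^2\le C\tau\sum_i\E\big[w_i(\tau+V_i(\hX_i))\big]\le C\kappa\tau.\qedhere
\]
\end{proof}

\subsection{The recurrent network}

\begin{proof}[Proof of Lemma~\ref{lem:rnn}]
Call a map of the form $s\mapsto D\alpha(Bs+c)$ \emph{shallow}. Shallow maps are
bounded and continuous, and form a vector space containing the constants. We may
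therefore build them from the affine rescaling $\alpha_0$ of $\alpha$ that has
limits $0$ at $-\infty$ and $1$ at $+\infty$. We need two classical facts.

(a) \emph{Shallow maps are dense in $L^2(\mu)$ for every finite Borel measure
$\mu$ on a Euclidean space.} It suffices to treat scalar maps. Let $\varphi$ be
orthogonal to all of them. As $r\to\infty$, the function
$\alpha_0(r(\lambda\cdot s-t)-\sqrt r)$ tends boundedly to
$\mathbf 1_{\{\lambda\cdot s>t\}}$. So the image of the signed measure
$\varphi\mu$ under each linear form $s\mapsto\lambda\cdot s$ is zero. The Fourier
transform of $\varphi\mu$ therefore vanishes, and $\varphi=0$.

(b) \emph{There are shallow maps $I_r$, $r\in\mathbb N$, tending locally
uniformly to the identity.} In each coordinate take
$I_r(s)=r^{-1}\sum_{|j|\le r^2}[\alpha_0(rs+j)-\alpha_0(j)]$. When $rs$ is an
integer, the sum telescopes and $I_r(s)=s+o(1)$, uniformly for bounded $s$.
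Monotonicity of $I_r$ covers the other $s$.

Now put $s_i=(i,\hX_i-x)$. By \eqref{eq:levelone}, $s_0=0$ and
$s_i=s_{i-1}+(1,PS_{i-1})$. Apply (a) to the sum of the laws of
$s_1,\dots,s_{\tn-1}$ and to the function $(i,a)\mapsto z_i(x+a)$. This gives a
shallow map $\psi$ with
\[
\sum_{1\le i<\tn}\E|\psi(s_i)-z_i(\hX_i)|^2<\eta .
\]
Placing the hidden units of $I_r$ and $\psi$ side by side, write
$I_r(s)=M\alpha(Bs+c)$ and $\psi(s)=D\alpha(Bs+c)$. The recursion
\[
H_0=0,\qquad s_i^r=MH_{i-1}+(1,PS_{i-1}),\qquad H_i=\alpha(Bs_i^r+c)
\]
is of the form \eqref{eq:rnn}, and its output is $DH_i=\psi(s_i^r)$. We have
$s_1^r=s_1$, and $s_i^r=I_r(s_{i-1}^r)+(1,PS_{i-1})$ for $i\ge2$. By (b) and
induction, $s_i^r\to s_i$ pathwise as $r\to\infty$. Since $\psi$ is fixed,
bounded and continuous, $\psi(s_i^r)\to\psi(s_i)$ in $L^2$. Every sufficiently
large $r$ gives the required network.
\end{proof}

\begin{remark}\label{rem:lstm}
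Lemma~\ref{lem:rnn}, and hence Theorem~\ref{thm:main}, also holds for the
standard LSTM with a linear readout. Its cell state $K_i$ and hidden state $H_i$
start at zero and satisfy
\[
K_i=\mathsf f_i\odot K_{i-1}+\mathsf i_i\odot\tanh(AH_{i-1}+BS_{i-1}+c),\qquad
H_i=\mathsf o_i\odot\tanh K_i ,
\]
where each gate is the logistic function of an affine map of
$(H_{i-1},S_{i-1})$. Give the gates zero weights, and send their biases to
$\pm\infty$ so that $(\mathsf f_i,\mathsf i_i,\mathsf o_i)\to(0,1,1)$. The
outputs converge pathwise and boundedly, hence in $L^2$, to those of
\eqref{eq:rnn} with the sigmoid $\alpha=\tanh\circ\tanh$.
\end{remark}

\subsection{The error estimate}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume $\tau\le\tau_0$ for a small $\tau_0=\tau_0(T,L)>0$. Indeed, for the
zero network the left side of \eqref{eq:main} is at most $C\kappa$, by the linear
growth of $f$ and Lemma~\ref{lem:standard}. This proves \eqref{eq:main} when
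$\tau>\tau_0$.

Take $v_i,z_i$ from Lemma~\ref{lem:residual} and the network from
Lemma~\ref{lem:rnn} with $\eta=1$. Put $\zeta_i=\hZ_i-z_i(\hX_i)$. Since
$\hZ_0=0$ and $|z_i(a)|\le C(1+|a|)$,
\[
\sum_{0\le i<\tn}\E|\zeta_i|^2\le C\kappa,\qquad
\max_{0\le i<\tn}\E|\hZ_i|^2\le C\kappa .
\]
For now let the deterministic value $\hY_0$ be arbitrary.

\medskip
\emph{Step 1: the loss is small.}
Put $e_i=\hY_i-v_i(\hX_i)$. Subtracting \eqref{eq:almost} from \eqref{eq:scheme}
gives
\[
e_{i+1}=(e_i-\tau\beta_i)+(\zeta_i\Delta W_i-R_i),\qquad
|\beta_i|\le L(|e_i|+|\zeta_i|),
\]
where $\beta_i$ is the difference of the two drivers. The first bracket is
$\mathcal F_{u_i}$-measurable and the second has conditional mean zero, so
\[
\E|e_{i+1}|^2\le(1+C\tau)\E|e_i|^2+C\tau\E|\zeta_i|^2+2\E|R_i|^2 .
\]
By Gr\"onwall's lemma,
\begin{equation}\label{eq:loss}
\E|\hY_\tn-g(\hX_\tn)|^2=\E|e_\tn|^2\le C(\kappa\tau+|e_0|^2).
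\end{equation}

\emph{Step 2: the loss controls the error.}
Apply Lemma~\ref{lem:standard}(ii) with $\bar Y_0=\hY_0$, and with $F_t=\hf_i$
and $\bar Z_t=\hZ_i$ on $[u_i,u_{i+1})$. By \eqref{eq:scheme},
\[
\bar Y_t=\hY_i-(t-u_i)\hf_i+\hZ_i(W_t-W_{u_i})\quad\text{on }[u_i,u_{i+1}],\ i<\tn,
\qquad \bar Y_T=\hY_\tn .
\]
Let $\mathcal E=\E\sup_t|Y_t-\bar Y_t|^2+\E\int_0^T|Z_t-\bar Z_t|^2dt$, which is
finite. We have $\E|\hY_i|^2\le C\kappa+2\mathcal E$, and therefore
$\E|\hf_i|^2\le C(\kappa+\mathcal E)$. Doob's inequality gives
\[
\omega:=\max_i\E\sup_{u_i\le t\le u_{i+1}}|\bar Y_t-\hY_i|^2
\le C\kappa\tau+C\tau^2\mathcal E .
\]
On $[u_i,u_{i+1})$,
\[
|f(t,X_t,\bar Y_t,\bar Z_t)-F_t|\le L\big(\sqrt\tau+|X_t-\hX_i|+|\bar Y_t-\hY_i|\big),
\]
and at the terminal time $|g(X_T)-\bar Y_T|\le L|X_T-\hX_\tn|+|e_\tn|$. So
Lemma~\ref{lem:standard}(i)--(ii) and \eqref{eq:loss} yield
\[
\mathcal E\le C(\kappa\tau+|e_0|^2+\omega)\le C(\kappa\tau+|e_0|^2)+C\tau^2\mathcal E .
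\]
For $\tau_0$ small the last term can be absorbed, and
\begin{equation}\label{eq:final}
\mathcal E+\omega\le C\big(\kappa\tau+|\hY_0-v_0(x)|^2\big).
\end{equation}
Taking $\hY_0=v_0(x)$ in \eqref{eq:final} shows that
$|Y_0-v_0(x)|^2\le C\kappa\tau$. Taking $\hY_0=Y_0$ then gives
$\mathcal E+\omega\le C\kappa\tau$. The left side of \eqref{eq:main} is at most
$2(\mathcal E+\omega)$, which completes the proof.
\end{proof}

\section{Conclusion}

The main theorem of \cite{FLZ} follows from the discrete inequality
\eqref{eq:energy}, the Poincar\'e inequality and basic stability. The
$L^2$-regularity of $Z$, in the sense of approximation by adapted step processes
with squared error $C(1+|x|^2)\tau$, is a consequence of \eqref{eq:main} and not
an input to it. The proof also shows that level one of the signature is enough
for this rate in the Markovian case. As in \cite{FLZ}, the theorem asserts that a
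good network exists, and says nothing about its size or its training. The
separate non-Markovian statement \cite[Theorem 4.6]{FLZ} is not treated here.

\end{document}
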